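# Reconstructing Bounded-Degree Graphs with Õ(n^{4/3}) Effective Resistance Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph reconstruction consists in finding the edges of a hidden graph from queries on pairs of nodes. When a query returns the effective resistance, asking for all pairs is enough. Bennett, Black, Nayyeri and Warton pointed out that no subquadratic algorithm is known for any family of graphs beyond trees of bounded degree. We prove that every connected graph with $n$ nodes and bounded degree can be reconstructed with $\tilde O(n^{4/3})$ queries in expectation. The algorithm turns resistances into equilibrium temperatures, and rejects a candidate neighborhood as soon as its centered temperature is nonzero at some seed.

## 1 Introduction

Electrical quantities are a standard tool for learning on graphs, from node classification [16] to sparsification [14] and network inference [6]. We consider the inverse problem: an oracle returns the effective resistance between any two nodes of a hidden graph, and we must find the edges. How many queries are needed?

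Bennett, Black, Nayyeri and Warton [2] studied this model. They note that $\Omega(n^2)$ queries are necessary when degrees are unbounded, and that subquadratic algorithms are known only for bounded-degree trees. Their algorithm for small treewidth takes a tree decomposition as input. In the related model of covariance queries, Lugosi et al. [11] handle bounded degree and bounded treewidth under a genericity assumption. We know of no published subquadratic bound for resistance queries on all bounded-degree graphs.

More is known for shortest-path queries. Kannan, Mathieu and Zhou [7] obtained $\tilde O(n^{3/2})$ queries for bounded degree, which Buraczewski and Gawrychowski [5] recently lowered to $n^{4/3+o(1)}$. These results do not carry over, as the two oracles are incomparable. In general graphs, even testing one pair for adjacency takes $\Omega(n)$ resistance queries [2].

We show that $n^{4/3}(\Delta\log n)^{O(1)}$ resistance queries suffice for every connected graph of maximum degree $\Delta$. One step of our method echoes an observation of Bonald and De Lara [4] on heat diffusion from a few seeds: equilibrium temperatures contain an uninformative offset, and decisions should rest on *centered* temperatures. Resistances contain offsets too, which often dominate them [12]. Centering removes these offsets and gives an exact test of a candidate neighborhood at each seed. The difficulty is that a wrong candidate may fail at very few seeds, whose location is unknown. We give three ways to look for them and prove that one always makes progress.

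Section 2 derives the test and Section 3 gives the algorithm. Section 4 bounds the number of queries, and Section 5 discusses what remains open.

## 2 Temperatures from resistances

We first explain how to compute temperatures without knowing the edges.

### 2.1 Dirichlet problem

Let $G$ be a connected, simple, unweighted graph on a known set $V$ of $n\ge2$ nodes. Its degrees $d_v$ are at most a known integer $\Delta\ge2$. Write $N(v)$ for the set of neighbors of $v$, $L$ for the Laplacian and $e_v$ for the unit vector at $v$. A query returns the exact value of
$$R(u,v)=(e_u-e_v)^TL^+(e_u-e_v).$$
The notation $\tilde O$ hides factors $(\Delta\log n)^{O(1)}$, and $\lg n=\lceil\log_2n\rceil$. For a vector $f$ we write $f(A)=\sum_{v\in A}f(v)$ and $|f|_+=\sum_v\max(f(v),0)$.

Expanding the definition of $R$ gives
$$L\big(R(y,\cdot)-R(x,\cdot)\big)=2(e_x-e_y).\tag{1}$$
Let $S$ be a nonempty set of seeds, and consider the functions
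$$T=\text{const}+\sum_{a\in S}w_aR(a,\cdot),\qquad\sum_{a\in S}w_a=0.\tag{2}$$
They satisfy $LT=-2\sum_aw_ae_a$. They are thus harmonic outside $S$ and form a space of dimension $|S|$, so they include the solution of every Dirichlet problem with boundary $S$. The coefficients follow from the boundary values and the resistances within $S$. Each value $T(v)$ then costs $|S|$ queries.

This lets us find the neighbors of a node among candidates, by repeatedly cooling the hottest candidate. The procedure resembles greedy neighborhood selection in Gaussian models [8]. The proofs of all statements are in the appendix.

**Lemma 1.** *Given $x$ and a set $C$ with $N(x)\subseteq C\subseteq V\setminus\{x\}$, one can find $N(x)$ with $O(\Delta^2|C|)$ queries.*

We call this *solving* $x$.

### 2.2 Centering

A *star* is a pair $s=(x,Y)$ with $Y\subseteq V\setminus\{x\}$ and $1\le|Y|\le\Delta$. It stands for the claim $N(x)=Y$. Its temperature at node $b$ is
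$$\varphi_s(b)=\frac12\sum_{y\in Y}\big(R(y,b)-R(x,b)\big)-e_x(b).$$
By (1),
$$L(\varphi_s+e_x)=|Y|e_x-\sum_{y\in Y}e_y.\tag{3}$$
The right-hand side equals $Le_x$ exactly when $Y=N(x)$. Hence a star is true if and only if its temperature is constant.

The constant is unknown, so we center. Fix a reference node $o$, which is always a seed, and define
$$\theta_s=\varphi_s-\varphi_s(o),\qquad Z_s=\{b:\theta_s(b)\ne0\},\qquad Z_s^+=Z_s\cup\{x\}.$$
The star is *refuted* once some $b\in Z_s$ has been queried against all nodes of $\{x\}\cup Y$. Centering by the mean over the seeds would give the same test. A true star is never refuted.

## 3 Reconstruction algorithm

As in the algorithm of Mathieu and Zhou [13] for distances, we use seeds to shorten lists of possible neighbors, then search the remaining lists directly.

### 3.1 Guesses and lists

A *guess* at $x$ consists of a *root star* $(x,Y)$ and, for each $y\in Y$, a star $(y,Y_y)$ with $x\in Y_y$. It is refuted if one of its stars is refuted, and *live* otherwise. The *list* $C(x)$ is the union of the sets $Y$ over the live guesses at $x$. It always contains $N(x)$.

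We use the parameters
$$t=\lceil n^{1/3}\rceil,\qquad\delta=10^{-4}\Delta^{-4},\qquad\ell=\frac{4\Delta^5t\lg n}{\delta},\qquad\Lambda=t^2+\ell .$$
Thus $\ell=\tilde O(t)$ and $\Lambda=\tilde O(t^2)$. We assume that
$$5\Delta^3\Lambda\lg n\le\delta^2n.\tag{4}$$
Otherwise $n=\tilde O(1)$, and we query all pairs.

**Algorithm 1** (Reconstruction)

1. Query $R(o,v)$ for all $v$. All nodes start unsolved.
2. For $M=2^{\lg n},\dots,4,2,1,\frac12$:
   - Let $X$ denote the current set of unsolved nodes $x$ with $|C(x)|>M$.
   - While $|X|M>n\ell/\delta$, play a round (Section 3.2).
   - Solve each $x\in X$ from its list.
3. Return the neighborhoods.

At stage $M$, every unsolved node has a list of size at most $2M$, so solving it costs $O(\Delta^2M)$ queries. Whenever a round is played, both $M$ and $|X|$ exceed $\ell/\delta$.

### 3.2 Choice of the seeds

A round uses the following distribution $\mu$ on triples $(x,y,g)$:

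- $x$ is uniform in $X$;
- $y$ is uniform in $C(x)$;
- $g$ is uniform among the live guesses at $x$ whose root star $(x,Y)$ has $y\in Y$.

We write $Z$ and $Z^+$ for the sets of this root star. The set $X$, the lists and $\mu$ are frozen during the round. The algorithm knows $\mu$.

**Plans.** A *plan* is a batch of queries together with a *success* condition on triples, which implies that the batch refutes $g$. Its *value* is its probability of success under $\mu$.

To *select* from a family of $p$ plans, we draw $\lceil32\delta^{-2}\ln(2p)\rceil$ fresh triples and make the queries needed to test all plans on them. We then execute the plan with the most successes. This is empirical risk minimization, whose cost depends on the description length of a plan, as in Occam's razor [3].

**Cells.** Given a labeling $\pi:X\to\{1,\dots,\ell\}$, put
$$w_i(v)=\mu\big(\pi(x)=i,\ v\in\{x\}\cup Y\big).$$
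The *cell* $U_i$ consists of the $\Lambda$ nodes with the largest $w_i(v)$, with ties broken by a fixed order. A triple is *covered* if $\{x\}\cup Y\subseteq U_{\pi(x)}$. The *defect* of $\pi$ is $\sum_i\sum_{v\notin U_i}w_i(v)$. It bounds the probability that a triple is not covered. Cells and defects are computed without queries.

A round consists of three steps.

**Step A (global seeds).** There is one plan for each set $B$ of at most $\ell$ nodes. It queries $B\times V$, and succeeds if $B$ meets $Z_s$ for some star $s$ of $g$. Select from this family. A triple is tested by querying the nodes of $g$ against $V$.

**Step B (seeds from a pool).** Draw a *pool* $S$ of $t^2$ independent uniform nodes. Draw $t^2$ further independent uniform nodes $z_1,\dots,z_{t^2}$. The *proxy* of $x$ is the first $z_j$ that lies in $C(x)$, if there is one.

A plan assigns a label in $\{1,\dots,\ell\}$ to each $z_j$, and to each label $i$ a set $B_i\subseteq S$ of size at most $8t/\delta$. Each $x\in X$ takes the label of its proxy, or label 1 if it has none. This defines a labeling $\pi$ and its cells. The plan queries $B_i\times U_i$ for all $i$. It succeeds if the triple is covered and $B_{\pi(x)}$ meets $Z$.

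Select from this family. A triple is tested by querying $\{x\}\cup Y$ against $S$.

**Step C (seeds from random walks).** Skip this step if $M>2\Lambda$. Otherwise take a labeling $\pi$ of minimum defect among all labelings, and set
$$\gamma=\frac{5\Delta^3\Lambda\lg n}{\delta M},\qquad r=\left\lceil\frac{100\Delta^2\gamma}{\delta}\right\rceil .$$
Let $E_i$ be the event that the triple is covered and $\pi(x)=i$. For each $i$ with $\mu(E_i)>0$, do the following with $\mu_i=\mu(\,\cdot\mid E_i)$ in place of $\mu$.

1. Draw $r$ triples. For each of them, run a simple random walk from $x$ and another from $y$, each until it has visited $t$ distinct nodes. Solve nodes along the way as needed. Let $W_i$ be the set of visited nodes.
2. There is one plan for each $B\subseteq W_i$ of size at most $r$. It queries $B\times U_i$ and succeeds if $B$ meets $Z$. Select from this family, testing a triple by querying $\{x\}\cup Y$ against $W_i$.

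## 4 Analysis

Equation (3) forces random walks from $x$ and from $y\in Y$ to leave $Z^+$ in comparable ways. If these walks meet soon, Step C finds seeds where they meet. If one of them stays long in $Z^+$, it passes through the pool and Step B applies. To make this precise we need a way to stop the walks, which is used in the analysis only.

### 4.1 Divisible sandpile

Give each node $v$ a capacity $c(v)>0$ and place some mass on the graph. Each node keeps mass up to its capacity and shares the excess equally among its neighbors. This is the divisible sandpile studied by Levine and Peres [9]. Its probabilistic form is the filling rule for Markov chains (see [10]). The next lemma collects standard facts.

**Lemma 2.** *Let $\sigma\ge0$ satisfy $0<\sigma(V)<c(V)$.*

*(a) There is a unique $u\ge0$ such that $\rho=\sigma-Lu$ satisfies $\rho\le c$, with equality wherever $u>0$. Moreover $\rho\ge0$, and raising $c$ does not raise $u$. We have $\rho(a)>0$ if and only if $\sigma(a)>0$ or $u>0$ at a neighbor of $a$.*

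*(b) If $\rho'$ is obtained in the same way from $\sigma'$, then $|\rho-\rho'|_+\le|\sigma-\sigma'|_+$.*

*(c) Start a simple random walk from $\sigma/\sigma(V)$. At each visit to $v$, stop it with probability $\rho(v)/(\rho(v)+d_vu(v))$ if $u(v)>0$, and with probability 1 otherwise. Its endpoint has law $\rho/\sigma(V)$, and its expected number of departures from $v$ is $d_vu(v)/\sigma(V)$.*

Nodes with $u>0$ are said to *topple*. For $\sigma=me_v$, we write $\rho_v^m$ for $\rho$ and call the stopped walk the *$m$-walk from $v$*. By (b), $\rho_v^m$ is nondecreasing in $m$.

The following lemma connects the sandpile with centered temperatures.

**Lemma 3.** *Let $s=(x,Y)$ be a star with $Z_s^+\ne V$. Let $y\in Y$ and $0<\Delta m<c(V)$. Let $p_y$ and $p_x$ be the probabilities that the $m$-walk from $y$ and the $\Delta m$-walk from $x$ stop before leaving $Z_s^+$. Then*
$$|\rho_y^m-\rho_x^{\Delta m}|_+\le mp_y+\Delta mp_x\le2c(Z_s^+).$$

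Capacities can be chosen so that no node receives mass from many sources. This is a diffusion analogue of the cluster balancing of Thorup and Zwick [15], which [7] uses for distances.

**Lemma 4.** *Let $U\subseteq V$, $m\ge1$ and $k\ge2$. There are capacities with*
$$2m\le c(V)\le2m+\frac{2\Delta m|U|\lg n}{k}$$
*such that each node lies in $\operatorname{supp}\rho_v^m$ for at most $k$ nodes $v\in U$.*

Finally, a walk usually ends within reach of the nodes it has passed.

**Lemma 5.** *Let $1<m<c(V)$, $w\in V$ and $B\subseteq V$. Then*
$$\rho_w^1\Big(\bigcup_{b\in B}\operatorname{supp}\rho_b^m\Big)\ge\Big(1-\frac1m\Big)\,\mathbb P(\text{the 1-walk from }w\text{ visits }B).$$

### 4.2 Query complexity

These lemmas imply that every round makes progress.

**Lemma 6.** *Conditionally on the past, the expected $\mu$-measure of the triples whose guess is refuted during a round is at least $\delta/4$.*

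Our main result follows.

**Theorem 1.** *For every connected graph with $n$ nodes and maximum degree at most $\Delta$, Algorithm 1 returns the exact edge set. It makes $n^{4/3}(\Delta\log n)^{O(1)}$ effective resistance queries in expectation.*

The theorem needs no assumption of genericity, expansion or treewidth. In particular, it covers graphs whose symmetries make many temperatures equal.

## 5 Conclusion

Centered temperatures give a subquadratic reconstruction algorithm for all connected graphs of bounded degree. Its exponent $4/3$ equals the exponent obtained for shortest-path queries in [5].

We do not know whether this exponent is optimal. Resistances and distances coincide on trees, so the lower bound $\Omega(\Delta n\log_\Delta n)$ of [1] applies for $\Delta\ge3$, and a polynomial gap remains. Our bound also concerns queries only: plans and labelings are found by exhaustive search, which takes exponential time. Achieving the same bound in polynomial time, or for arbitrary edge weights, is open.

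## Appendix

### A Proof of Lemma 1

Start with a set $K$ consisting of one node of $C$. Let $T$ solve the Dirichlet problem with $T(x)=1$ and $T=0$ on $K$, and compute $T$ on $C$ by (2). If some node of $C\setminus K$ has positive temperature, add a hottest such node $z$ to $K$ and repeat.

By the maximum principle, the maximum of $T$ outside $K\cup\{x\}$, when positive, is attained at a neighbor of $x$. So $z$ attains this maximum.

Suppose $z\notin N(x)$. By harmonicity, $T$ equals $T(z)>0$ on the whole component of $G-(N(x)\cup\{x\})$ that contains $z$. This component therefore contains no earlier node of $K$. There are at most $\Delta(\Delta-1)$ such components and at most $\Delta$ neighbors, so at most $\Delta^2$ nodes are added. Each costs $O(|C|)$ queries.

A neighbor of $x$ outside $K$ has positive temperature. At the end, therefore, $N(x)\subseteq K$ and $T=e_x$. The coefficients in (2) then give $LT=Le_x$, which reveals $N(x)$. ∎

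### B Proof of Lemma 2

(a) The function $\frac12u^TLu+u^T(c-\sigma)$ is coercive on $\{u\ge0\}$, because $G$ is connected and $c(V)>\sigma(V)$. The optimality conditions at a minimizer are the stated conditions. Any solution $u$ vanishes somewhere, since $\rho(V)=\sigma(V)<c(V)$.

Let $u'$ be a solution for capacities $c'\ge c$, and let $B=\{u'>u\}$, so that $B\ne V$. On $B$ we have $\rho'=c'\ge\rho$, hence $L(u'-u)\le0$. If $B$ were nonempty, the sum of $L(u'-u)$ over $B$ would be positive, as every edge leaving $B$ contributes a positive term. So $u'\le u$. Taking $c'=c$ gives uniqueness.

The remaining claims follow from the identity
$$\rho(a)+d_au(a)=\sigma(a)+\sum_{v\in N(a)}u(v)\tag{5}$$
and the fact that $\rho(a)=c(a)>0$ when $u(a)>0$.

(b) Let $u'$ now correspond to $\sigma'$, and put $B=\{u>u'\}\cup\{u=u',\ \rho>\rho'\}$. Then $\rho\ge\rho'$ on $B$ and $\rho\le\rho'$ outside $B$. Also $u-u'$ is nonnegative on $B$ and nonpositive outside, so the sum of $L(u-u')$ over $B$ is nonnegative. Thus
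$$|\rho-\rho'|_+=(\rho-\rho')(B)\le(\sigma-\sigma')(B)\le|\sigma-\sigma'|_+.$$

(c) Let $p(v)$ be the stopping probability and put $f(v)=\rho(v)+d_vu(v)$. Then $f(v)p(v)=\rho(v)$ and $f(v)(1-p(v))=d_vu(v)$. Equation (5) becomes
$$f(a)=\sigma(a)+\sum_{v\in N(a)}\frac{f(v)(1-p(v))}{d_v}.$$
The expected numbers of visits, multiplied by $\sigma(V)$, satisfy the same system. Its solution is unique because $G$ is connected and $p=1$ at some node. Both claims follow. ∎

### C Proof of Lemma 3

For $a\notin Z_s^+$, let $h_a(v)$ be the probability that the first node outside $Z_s^+$ on a simple random walk from $v$ is $a$. The function $h_a$ is harmonic on $Z_s^+$, while $\theta_s+e_x$ vanishes outside $Z_s^+$. By (3),
$$|Y|h_a(x)-\sum_{v\in Y}h_a(v)=h_a^TL(\theta_s+e_x)=(Lh_a)^T(\theta_s+e_x)=0.$$
Hence the exit measures $\omega(a)=mh_a(y)$ and $\omega'(a)=\Delta mh_a(x)$ satisfy $\omega\le\omega'$.

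Interrupt the $m$-walk from $y$ when it is first outside $Z_s^+$, unless it has already stopped. Let $\tau$ be $m$ times the law of its final position. Counting arrivals and departures gives $\tau=me_y-L\tilde u$, where $d_v\tilde u(v)/m$ is the expected number of departures from $v$ of the interrupted walk.

By Lemma 2(c), $0\le\tilde u\le u$, where $u$ corresponds to $me_y$. So $u-\tilde u$ satisfies the conditions of Lemma 2(a) for the initial mass $\tau$. The sandpile started from $\tau$ therefore also ends in $\rho_y^m$. Moreover $|\tau-\omega|_+\le mp_y$.

The same construction for the $\Delta m$-walk from $x$ gives a measure $\tau'$ that ends in $\rho_x^{\Delta m}$, with $|\omega'-\tau'|_+\le\Delta mp_x$. By Lemma 2(b),
$$|\rho_y^m-\rho_x^{\Delta m}|_+\le|\tau-\tau'|_+\le mp_y+\Delta mp_x.$$
Finally, $mp_y\le\rho_y^m(Z_s^+)\le c(Z_s^+)$, and likewise $\Delta mp_x\le c(Z_s^+)$. ∎

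### D Proof of Lemma 4

Start with $c\equiv2m/n$. Call a node *crowded* if it topples in the sandpile of $me_v$ for more than $k/(2\Delta)$ nodes $v\in U$. In each sandpile, the toppling nodes are full, so their total capacity is at most $m$. The crowded nodes therefore have total capacity at most $2\Delta m|U|/k$.

Double the capacity of every crowded node, and do this $\lg n$ times. The bounds on $c(V)$ follow. By Lemma 2(a), the set of crowded nodes can only shrink. A node still crowded at the end would have been doubled every time. Its capacity would then be at least $2m$, so it could not topple. Hence no node is crowded at the end.

If $a\in\operatorname{supp}\rho_v^m$, then $a=v$ or a neighbor of $a$ topples. This holds for at most $1+\Delta\cdot k/(2\Delta)\le k$ nodes $v\in U$. ∎

### E Proof of Lemma 5

Let $D$ be the set of toppling nodes for $e_w$, so that $c(D)\le1$. Condition on the 1-walk from $w$ up to its first arrival in $B$, at a node $b$. View its continuation as a fresh simple random walk from $b$, to which the stopping rule of the 1-walk is applied.

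Let $j\ge0$ be the first time at which this fresh walk is at a node that does not topple for $me_b$. By Lemma 2(a), its positions at times $0,\dots,j$ lie in $\operatorname{supp}\rho_b^m$.

If the 1-walk ends outside this support, it does not stop at any of these positions, so they all lie in $D$. In that event the $m$-walk from $b$, run along the same path, ends in $D$, because it stops by time $j$. The event thus has probability at most $\rho_b^m(D)/m\le c(D)/m\le1/m$. ∎

### F Proof of Lemma 6

With $q$ samples and $p$ plans, Hoeffding's maximal inequality bounds the expected largest error of the empirical values by $\sqrt{\ln(2p)/(2q)}\le\delta/8$. So the expected value of a selected plan is within $\delta/4$ of the best value in its family.

Apply Lemma 4 with $U=V$, $m=\Delta^4$ and $k=t^2$. Since $n\le t^3$, the resulting capacities satisfy $2\Delta^4\le c(V)\le\delta\ell$. Put
$$H(v)=\operatorname{supp}\rho_v^{\Delta^4}.$$
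Each node lies in at most $t^2$ of the sets $H(v)$. Call $v$ *heavy* if $c(v)>\delta$, and *light* otherwise. There are at most $\ell$ heavy nodes.

**Case 1: with $\mu$-probability at least $\delta$, some star $s$ of $g$ has $c(Z_s)>\delta$.**

A set of $\ell$ independent nodes of law $c/c(V)$ meets such a set $Z_s$ with probability at least $1-e^{-1}$. Some plan of Step A thus has value at least $\delta/2$, and the lemma follows.

From now on, assume that Case 1 does not hold.

**Regular triples.** Call a triple *regular* if $x$ and $y$ are light and every star $s$ of $g$ has $c(Z_s)\le\delta$. Since $|X|$ and $|C(x)|$ exceed $\ell/\delta$, a triple is regular with probability at least $1-3\delta$.

Call two nodes $v,w$ *linked* if there are a star $(v,Y')$ with $w\in Y'$ and a star $(w,Y'')$ with $v\in Y''$, both with $c(Z_s^+)\le2\delta$. For linked nodes, Lemma 3 gives
$$|\rho_v^m-\rho_w^{\Delta m}|_+\le4\delta\qquad(0<m\le\Delta^3).\tag{6}$$
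In a regular triple, $x$ is linked to every light node of $Y$, including $y$.

Given $x$, its proxy $z$ exists with probability at least $1-e^{-t^2M/n}\ge1-\delta$. It is then uniform in $C(x)$, as $y$ is. So with probability at least $1-4\delta$, the proxy exists and is linked to $x$. If the triple is also regular, then (6), applied at most twice, and monotonicity in $m$ give
$$|\rho_z^{\Delta^2}-\rho_v^{\Delta^4}|_+\le8\delta\quad\text{for all light }v\in\{x\}\cup Y,\tag{7}$$
$$|\rho_w^1-\rho_z^{\Delta^2}|_+\le8\delta\quad\text{for }w\in\{x,y\}.\tag{8}$$

**A labeling of small defect.** Draw $a_1,\dots,a_\ell$ independently with law $c/c(V)$. Each $z_j$ examines them in order and accepts $a_i$ with probability $\rho_{z_j}^{\Delta^2}(a_i)/c(a_i)$. Its label is the first accepted index, or 1 if there is none.

Some index is accepted with probability at least $1-e^{-\ell\Delta^2/c(V)}\ge1-\delta$. Given this, the accepted node has law $\rho_{z_j}^{\Delta^2}/\Delta^2$.

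Let $\pi$ be the labeling of $X$ induced as in Step B. Let $U_i^*$ consist of the heavy nodes and the nodes $v$ with $a_i\in H(v)$. Then $|U_i^*|\le\Lambda$. By the definition of the cells, the defect of $\pi$ is at most the $\mu$-average number of nodes of $\{x\}\cup Y$ outside $U^*_{\pi(x)}$.

Except with probability $3\delta+4\delta+\delta$, the triple is regular and its proxy exists, is linked to $x$ and accepts an index. In that case, (7) shows that each node of $\{x\}\cup Y$ lies outside $U^*_{\pi(x)}$ with probability at most $8\delta/\Delta^2\le2\delta$. Hence
$$\mathbb E[\text{defect of }\pi]\le10(\Delta+1)\delta\le15\Delta\delta.\tag{9}$$

Put $\lambda=1/(10\Delta)$. Call a regular triple *long* if, for some $w\in\{x,y\}$, a simple random walk from $w$ visits $t$ distinct nodes before leaving $Z^+$ with probability at least $\lambda$. Call the other regular triples *short*.

**Case 2: a triple is long with probability at least $1/2$.**

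Complete the random labeling above into a plan of Step B. Take
$$B_i=\{b\in S:a_i\in H(b)\},$$
and replace this set by the empty set if its size exceeds $8t/\delta$. The pool is independent of the triple, the labels and the $a_i$. Before replacement, the expected size of $B_{\pi(x)}$ is therefore at most $t^4/n\le8t$. So this set is replaced with probability at most $\delta$.

Fix a long triple and the corresponding node $w$. The 1-walk from $w$ stops before leaving $Z^+$ with probability at most $c(Z^+)\le2\delta$. It therefore visits at least $t-1$ nodes of $Z$ with probability at least $\lambda-2\delta$. The pool meets any fixed set of $t-1$ nodes with probability at least $1-e^{-1/2}$.

Let $A=\bigcup_{b\in S\cap Z}H(b)$. By Lemma 5,
$$\mathbb E_S\,\rho_w^1(A)\ge(1-\Delta^{-4})(1-e^{-1/2})(\lambda-2\delta)\ge\lambda/3.$$
Suppose that the proxy of $x$ is linked to $x$ and accepts an index. By (8), we then have $a_{\pi(x)}\in A$ with probability at least $(\lambda/3-8\delta)/\Delta^2$. This event says that $B_{\pi(x)}$ meets $Z$ before replacement.

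Together with (9), this shows that the expected value of the plan is at least
$$\Big(\frac12-4\delta\Big)(1-\delta)\,\frac{\lambda/3-8\delta}{\Delta^2}-\delta-15\Delta\delta\ \ge\ \frac1{100\Delta^3}\ \ge\ \delta.$$
The best plan of Step B is at least as good, and the lemma follows.

**Case 3: a triple is long with probability less than $1/2$.**

By (9), the minimum defect is at most $15\Delta\delta<1/2$. Every labeling has defect at least $1-\Lambda/M$, since $y$ is uniform among more than $M$ nodes. So $M\le2\Lambda$, and Step C is played. Let $\pi$ and $U_i$ now be its labeling and cells.

For each $i$, apply Lemma 4 with $U=U_i$, $m=\Delta$ and $k=\delta M/(2\Delta)\ge2$. This gives capacities $c_i$ with
$$2\Delta\le c_i(V)\le2\Delta+\frac{4\Delta^3\Lambda\lg n}{\delta M}\le\gamma.$$
In the rest of the proof, sandpiles and stopped walks use $c_i$, where $i=\pi(x)$.

Call $v\in U_i$ *close* to $x$ if $|\rho_v^1-\rho_x^\Delta|_+\le1/2$. This implies $\rho_x^\Delta(\operatorname{supp}\rho_v^1)\ge1/2$. The sum of these quantities over $v\in U_i$ is at most $\Delta k$. So at most $2\Delta k=\delta M$ nodes are close to $x$.

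Next, at most $\ell\gamma/\delta$ nodes $x\in X$ have $c_{\pi(x)}(x)>\delta$. By (4) and the loop condition, this number is at most $\ell n/M<\delta|X|$.

Call a triple *useful* if it is short and covered, $y$ is not close to $x$, and $c_{\pi(x)}(x)\le\delta$. We have shown that
$$\mu(\text{useful})\ge\tfrac12-3\delta-15\Delta\delta-2\delta.\tag{10}$$

For a useful triple, Lemma 3 with $m=1$ gives $p_y+\Delta p_x>1/2$. So either the 1-walk from $y$ or the $\Delta$-walk from $x$ stops before leaving $Z^+$ with probability at least $1/(3\Delta)$. Fix such a walk.

For $b\in Z$, let $\alpha(b)$ be the probability that this walk stops at $b$ before leaving $Z^+$ and before visiting $t$ distinct nodes. Set $\alpha=0$ outside $Z$. Then $\alpha\le c_i$. Since the triple is short and $c_i(x)\le\delta$,
$$\alpha(Z)\ge\frac1{3\Delta}-\lambda-\delta\ge2\lambda.$$

Set $\alpha=0$ for triples that are not useful, and let $\bar\alpha$ be the average of $\alpha$ under $\mu_i$. The set
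$$F=\{b:\bar\alpha(b)<\delta\lambda c_i(b)/\gamma\}$$
has $\bar\alpha(F)\le\delta\lambda$. By Markov's inequality, $\alpha(F)>\lambda$ has $\mu_i$-probability at most $\delta$. Every other useful triple satisfies $c_i(Z\setminus F)\ge\alpha(Z\setminus F)\ge\lambda$, and hence
$$\bar\alpha(Z)\ge\delta\lambda^2/\gamma\ge1/r.\tag{11}$$

Now consider the $r$ triples used to build $W_i$. For each useful one, apply the stopping rule to its chosen walk, and mark the endpoint if the event defining $\alpha$ occurs. The marked nodes lie in $W_i$. They come from $r$ independent trials, each of which marks $b$ with probability $\bar\alpha(b)$. They therefore form a plan of Step C, which succeeds on any triple satisfying (11) with probability at least $1-e^{-1}>1/2$.

The plan selected for cell $i$ thus has expected value at least $(\mu_i(\text{useful})-\delta)/2-\delta/4$ under $\mu_i$. Multiply by $\mu(E_i)$, sum over $i$ and use (10). The expected refuted measure is at least $1/5\ge\delta/4$. ∎

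### G Proof of Theorem 1

**Correctness.** True guesses are never refuted, so every list contains the true neighborhood. Lemma 1 therefore solves each node correctly. All remaining nodes are solved at $M=1/2$.

**Cost of a round.** When Step C is played, we have $t\le M\le2\Lambda$, so $r=\tilde O(t^2/M)=\tilde O(t)$. The selections have the following costs.

| Step | Triples tested | Queries per test | Queries to execute the plan |
|---|---|---|---|
| A | $\tilde O(t)$ | $\tilde O(n)$ | $\ell n$ |
| B | $\tilde O(t^2)$ | $\tilde O(t^2)$ | $8t\ell\Lambda/\delta$ |
| C, for each of $\ell$ cells | $\tilde O(r)$ | $\tilde O(rt)$ | $r\Lambda$ |

For Step B we used that there are at most $\ell^{t^2}(t^2+1)^{8t\ell/\delta}$ plans. The walks of Step C solve at most $2\ell rt$ nodes, at a cost of $O(\Delta^2M)$ each. In total, a round makes $\tilde O(t^4)$ queries.

**Number of rounds.** Fix a stage $M$. Let $\nu(x,y)$ be the number of live guesses at $x$ with $y\in Y$, and put
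$$\Phi=\sum_{x\in X}\sum_{y\in C(x)}\big(1+\ln\nu(x,y)\big).$$
Each term is at most $\kappa=1+\Delta(\Delta+1)\ln n$, so $\Phi\le2M|X|\kappa$.

If a round refutes a fraction $f(x,y)$ of the guesses counted by $\nu(x,y)$, the corresponding term drops by at least $f(x,y)$. This also holds if the term disappears. No new term appears. The refuted $\mu$-measure is at most $\sum_{x,y}f(x,y)/(M|X|)$. By Lemma 6, the expected drop of $\Phi$ is at least
$$\frac\delta4M|X|\ge\frac{\delta}{8\kappa}\,\Phi.$$
Initially $\Phi\le n^2\kappa$, and $\Phi\ge1$ whenever a round is played. The probability that the stage has more than $j$ rounds is thus at most $n^2\kappa\,(1-\delta/(8\kappa))^j$. Its expected number of rounds is $\tilde O(1)$.

**Total.** Solving $X$ at the end of a stage costs $O(\Delta^2M|X|)=O(\Delta^2n\ell/\delta)=\tilde O(t^4)$ queries. There are $\lg n+2$ stages, and the first line of the algorithm costs $n$ queries. The expected total is $\tilde O(t^4)=\tilde O(n^{4/3})$. ∎
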